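# Storage replenishment routing with few aisles: Complexity thresholds for the travel-time model without load or supply limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The storage replenishment routing problem asks which item slots of a parallel-aisle warehouse should be topped off in each of $T$ cycles, and along which routes. Its known hardness proofs pack an unbounded number of aisles into cycles of limited duration. They leave open whether the problem is easy when the aisles are few or the time limit is dropped.

We settle both questions for a single block with a corner depot, when only travel time is counted and neither the vehicle load nor the reserve stock is restricted. Without a time limit, the problem is polynomially solvable for two aisles and strongly $\mathcal{NP}$-hard for three. For three aisles, we give an exact algorithm whose running time has an exponent of order $\sqrt T$. Under the Exponential Time Hypothesis this exponent is optimal, and four aisles require an exponent of order $T$, in both cases up to logarithmic factors. A cycle time limit lowers each threshold by exactly one aisle. As a by-product, offline multi-level aggregation with deadlines is strongly $\mathcal{NP}$-hard on a tree with only two leaves besides its root.

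**Keywords:** Routing, warehouse management, storage replenishment, inventory routing, computational complexity

## 1. Introduction

Order pickers can only work without interruption if the forward storage area is refilled in time. Refilling a slot early may save a trip, since the worker can combine it with nearby slots, but it also brings the next visit forward. Çelik et al. (2022) formalized this trade-off as the *storage replenishment routing problem* (SRRP), a version of the inventory routing problem (IRP) on the graph of a warehouse.

In a single-block warehouse, a shortest route through given slots can be found in polynomial time (Ratliff & Rosenthal, 1983). Çelik et al. (2022) deduce that the SRRP is easy for one cycle, and they prove hardness for longer horizons by reductions from PARTITION and 3-PARTITION. Both reductions spend one aisle on each number and use the cycle time limit as a bin size. One might therefore hope to extend the polynomial case to any fixed number of aisles, or to instances without time and load limits. The latter case is also the relaxation from which they obtain lower bounds for their heuristic.

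We determine how far such an extension can go. Table 1 summarizes the answer for $a$ aisles, $T$ cycles and input length $\sigma$. It assumes a corner depot, zero handling times, no load limit and ample reserve stock. The lower bounds carry over to the full SRRP, which contains this model. The algorithms need the assumptions.

**Table 1:** Complexity by number of aisles (ETH denotes the Exponential Time Hypothesis)

| | First regime | Second regime | Third regime |
|---|---|---|---|
| Without a time limit | $a\le 2$ | $a=3$ | fixed $a\ge4$ |
| With a time limit | $a=1$ | $a=2$ | fixed $a\ge3$ |
| Status | polynomial | strongly $\mathcal{NP}$-hard | strongly $\mathcal{NP}$-hard |
| Solvable in time | $\sigma^{O(1)}$ | $\sigma^{O(\sqrt T)}$ | $\sigma^{O(T)}$ |
| Excluded under the ETH | – | $2^{o(\sqrt T)}\sigma^{O(1)}$ | $2^{o(T/\log T)}\sigma^{O(1)}$ |

The thresholds have a common explanation. A deep trip into an aisle covers every shallower slot, so over time an aisle behaves like a stack. One stack can be handled by dynamic programming, two coupled stacks encode planar constraints, and three encode arbitrary constraints with logarithmic overhead. Without a time limit, aisles are coupled through the shared walk along the front cross aisle, which the aisle at the depot does not need. A time limit couples that aisle as well.

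Section 2 reviews related work and Section 3 defines the problem. Section 4 contains the polynomial cases and the lower bounds, Section 5 gives the exact algorithms, and Section 6 concludes.

## 2. Literature Review

Our results connect three streams of research, which we discuss in turn.

### 2.1. Warehouse Routing

Bock et al. (2025) survey routing problems in warehouses. Picker routing is polynomial for one block (Ratliff & Rosenthal, 1983) and strongly $\mathcal{NP}$-hard for an unbounded number of blocks (Prunet et al., 2025). The closest work to ours is Çelik et al. (2022), who classify the SRRP by the length of the horizon. They also propose a heuristic that fixes an a priori route and then selects the visits by integer programming. We know of no earlier classification by the number of aisles.

### 2.2. Inventory Routing on Simple Networks

Baller et al. (2020) study an IRP on a point and on a half-line, where hardness comes from service times and from pinwheel scheduling. Bosman et al. (2017) consider constant demand rates over an infinite horizon. They prove that minimizing the longest tour is $\mathcal{NP}$-hard on stars. On a line, they note that this objective is trivial, and they minimize the average tour length in pseudo-polynomial time. Our model has no service times, and its demands vary over a finite horizon.

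### 2.3. Joint Replenishment and Multi-Level Aggregation

In multi-level aggregation with deadlines, requests with time windows at the nodes of a rooted tree are served by rooted subtrees of minimum total weight (Becchetti et al., 2009; Bienkowski et al., 2016). The offline problem is polynomial on paths (Bienkowski et al., 2013). On trees of depth two it is the joint replenishment problem with deadlines, which is $\mathcal{NP}$-hard and APX-hard (Becchetti et al., 2009; Nonner & Souza, 2009; Bienkowski et al., 2015). These reductions use an unbounded number of leaves. To our knowledge, hardness was not known for any fixed number of leaves.

### 2.4. Our Contributions

1. We find the number of aisles at which the model of Table 1 becomes $\mathcal{NP}$-hard, with and without a time limit.
2. We identify a second threshold one aisle later. In both hard regimes, our algorithms and ETH lower bounds agree up to logarithmic factors in the exponent.
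3. We deduce that the scheduling step of the a priori heuristic is hard even with a perfect a priori route, and that a single fork makes multi-level aggregation hard.

Several tools are borrowed. The formulas in Section 4.2 are related to planar satisfiability (Lichtenstein, 1982; de Berg & Khosravi, 2012) and to three-stack layouts of graph subdivisions (see Dujmović & Wood, 2005). Their construction uses the classical crossover made of exclusive-or gates (see McColl, 1981). Chains of overlapping windows, as in Theorem 2, occur in the joint replenishment reductions above. Section 5 follows the idea of searching over the separators of an unknown planar solution (Hwang et al., 1993; Marx & Pilipczuk, 2022).

## 3. Problem Definition and Basic Properties

### 3.1. Problem Definition

The warehouse has $a$ parallel aisles of length $\ell$, spaced $\delta$ apart and joined by a front and a back cross aisle. The depot is at the front end of aisle 1. A set $M$ of $N$ slots lies in the aisles. A *route* is a closed walk from the depot in the resulting graph, and its travel time is its length.

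Slot $i$ has capacity $U_i$, initial inventory $I_{i1}\le U_i$, and demand $r_{it}\le U_i$ in cycle $t\in\{1,\dots,T\}$. In each cycle, the worker follows one route, possibly empty, and fills each replenished slot to capacity. The demands of that cycle are then picked. A plan must avoid stockouts, and the objective is to minimize the total travel time.

As in the reductions of Çelik et al. (2022), replenishing a slot takes no time. We also assume that the vehicle load and the reserve stock never bind. We write $\mathrm{SRRP}_a$ for this problem, and $\mathrm{SRRP}_a^L$ for the version in which the input also bounds the length of every route by $L$.

### 3.2. Windows and Routes

The *windows* of slot $i$ are the following intervals of cycles:

- $[1,e]$, whenever $\sum_{t=1}^{e} r_{it}>I_{i1}$;
- $[s+1,e]$, whenever $s<e$ and $\sum_{t=s}^{e} r_{it}>U_i$.

**Lemma 1.** *A slot avoids stockouts if and only if it is replenished in each of its windows. Moreover, for any interval $[s,e]$, the requirement of one replenishment in $[s,e]$ is realized by a slot of capacity one that is picked at most twice.*

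*Proof.* A first stockout occurs in cycle $e$ when the demand through $e$ exceeds the stock left by the last replenishment. If that replenishment was in cycle $s$, then $[s+1,e]$ is a missed window. If there was none, then $[1,e]$ is a missed window. Conversely, a missed window forces a stockout.

For the second claim, place a unit demand in cycle $e$. If $s=1$, start with an empty slot. Otherwise, start with a full slot and add a unit demand in cycle $s-1$. □

Additional replenishments therefore do no harm, and we assume that a route replenishes, or *covers*, every slot it passes. In each aisle, these slots form a prefix and a suffix of the front-to-back order.

A *front route* does not use the back cross aisle. A *loop route* uses it and passes through at least two aisles completely. The next lemma is a simple case of the elimination of double traversals by Revenant et al. (2024).

**Lemma 2.** *Every route can be replaced by a front route or a loop route that is no longer and covers all the slots of the original.*

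*Proof.* A route that uses the back cross aisle passes through some aisle $j$ completely. Suppose that $j$ is the only such aisle. Then the edges used form a tree, so each is traversed at least twice. They include the back edge between $j$ and a neighboring aisle $j'$.

Remove one traversal of aisle $j$ and one of this back edge. Add one traversal of aisle $j'$ and one of the front edge between $j$ and $j'$. The length is unchanged and no edge disappears. The multigraph remains connected with even degrees, so it defines a loop route. □

## 4. Computational Complexity

### 4.1. Polynomially Solvable Cases

We begin with the first regime. The half-line recursion below is the deadline case of the known result for paths (Bienkowski et al., 2013).

**Theorem 1.** *$\mathrm{SRRP}_1$, $\mathrm{SRRP}_1^L$ and $\mathrm{SRRP}_2$ are solvable in polynomial time.*

*Proof.* Consider slots on a half-line that starts at the depot. For $0\le s<e\le T+1$, let $g(s,e)$ be the least cost of serving all windows contained in the open interval $(s,e)$. This is zero if there are none. Otherwise, choose such a window $W$ whose slot is farthest from the depot, at distance $d$. Some cycle $t\in W$ must reach distance $d$, and it then serves every window under consideration that contains $t$. Hence
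$$g(s,e)=2d+\min_{t\in W}\{g(s,t)+g(t,e)\}.$$
This solves $\mathrm{SRRP}_1$. The resulting plan never goes beyond the farthest slot that has a window, so it respects $L$ whenever any plan does.

With two aisles, a shortest loop route has length $2\ell+2\delta$ and covers every slot. A front route consists of independent trips on two half-lines: aisle 1, and the front cross aisle followed by aisle 2. Let $g_1$ and $g_2$ be their cost functions. By Lemma 2, it remains to choose the cycles with loop routes. This is a shortest path problem from $0$ to $T+1$, in which arc $(s,e)$ costs $g_1(s,e)+g_2(s,e)$, plus $2\ell+2\delta$ if $e\le T$. □

### 4.2. Satisfiability on Two and Three Pages

Both hardness proofs start from the same problem. Consider a CNF formula on variables $1,\dots,n$ in which each clause has two or three literals on distinct variables. Order the literals of a clause by their variables, so that it has a *first*, a *last*, and possibly a *middle* literal. Let $\operatorname{sp}(C)$ be the difference between the last and first variables of clause $C$.

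The formula is a *$k$-page formula* if its clauses are assigned to pages $1,\dots,k$ so that:

- **(P1)** Each literal occurs on at most one page, and complementary literals never occur on the same page.
- **(P2)** A variable that occurs in several clauses of one page is the first variable of each of them.
- **(P3)** If $C$ and $C'$ are on the same page, and $C'$ has a variable that is not in $C$ but lies between the first and last variables of $C$, then $\operatorname{sp}(C')<\operatorname{sp}(C)$.

Let $h_j(v)$ be the largest value of $\operatorname{sp}(C)$ over the clauses on page $j$ that contain variable $v$, or zero if there are none. If $C$ is on page $j$ and $v$ lies between its first and last variables, inclusive, then (P3) gives
$$h_j(v)\ge \operatorname{sp}(C)\iff v\text{ occurs in }C. \tag{1}$$

**Lemma 3.** *From a 3-CNF formula $\varphi$ with $m\ge2$ clauses, one can construct in polynomial time an equisatisfiable 2-page formula with $O(m^2)$ variables, and an equisatisfiable 3-page formula with $O(m\log m)$ variables. Each variable occurs in at most three clauses.*

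*Proof.* We keep a stack of literals for each page, number the variables in order of creation, and use five operations.

- *Create:* push the two literals of a new variable onto different stacks.
- *Close:* pop the top two or three entries of a stack and record them as a clause on its page.
- *Discard:* pop one entry.
- *Move* from stack $j$ to stack $j'$: for a new variable $v$, push $\bar v$ onto $j$, close the top two entries of $j$, and push $v$ onto $j'$.
- *Duplicate:* perform a move in which $v$ is pushed twice onto $j'$, and then move both copies back to $j$.

*Step 1: Every sequence of operations yields a paged formula.* Property (P1) and the bound on occurrences are immediate. A variable is pushed twice onto one stack only in a duplication. Each copy is then closed with a newer variable. This gives (P2) and shows that each clause has distinct variables.

For (P3), let $u<u'$ be consecutive variables of $C$, and let $C'$ on the same page contain $v$ with $u<v<u'$. The entry of $u'$ in $C$ was pushed directly onto the entry of $u$ in $C$. Thus $C'$ was closed before $u'$ was pushed, using only entries above that entry of $u$. All variables of $C'$ therefore lie in $[u,u'-1]$.

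*Step 2: Moves and duplications preserve satisfiability.* A move replaces an entry $p$ by a new variable $v$ and records the implication $v\Rightarrow p$. We say that $v$ stands for the same literal as $p$, while an entry pushed by a create operation stands for itself.

In any satisfying assignment, a true entry stands for a true literal. Conversely, all these implications hold if each auxiliary variable takes the value of the literal it stands for. We may therefore argue as if literals were moved and copied unchanged.

*Step 3: Two stacks form a tape.* Read stack 1 from bottom to top and then stack 2 from top to bottom. This is a tape with a head between the stacks, and moves shift the head. Near the head, $O(1)$ operations suffice to insert a complementary pair, to duplicate or delete an entry, or to remove two or three adjacent entries and record them as a clause.

We can also insert any word of length $r$ over $\{z,\bar z\}$, for a new unconstrained $z$, in $O(r)$ operations. First write
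$$y\;\;\bar x_1\bar x_1x_1x_1\;\cdots\;\bar x_r\bar x_rx_rx_r\;\;\bar y .$$
Close $(y\vee\bar x_1)$, each $(x_i\vee\bar x_{i+1})$, and $(x_r\vee\bar y)$. These clauses say exactly that all the new variables have a common value $z$. What remains is $(\bar z z)^r$, from which we delete the unwanted entries.

*Step 4: Adjacent signals can be swapped.* Call an adjacent pair $p\bar p$ the *signal* $p$. To rewrite it as any word in $p$ and $\bar p$, insert $z\bar z$ and the corresponding word in $z,\bar z$ on its right. Then close $(\bar p\vee z)$ and $(p\vee\bar z)$, which force $z=p$. In particular, a signal can be doubled or reversed.

Given adjacent signals $p$ and $q$, reverse the second and insert a word to obtain
$$p\,\bar p\,\bar q\,q\;\;z\,\bar z\,z\;\;z\,\bar z .$$
Close $(q\vee z)$, then $(\bar p\vee\bar q\vee\bar z)$, and then $(p\vee z)$. This leaves the signal $z=p\uparrow q$, where $\uparrow$ denotes NAND. Doubling and NAND give the exclusive or:
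$$p,q\;\to\;p,z,q\;\to\;p\uparrow z,\ z\uparrow q\;\to\;p\oplus q .$$
Doubling and exclusive or in turn give a swap:
$$p,q\;\to\;p,\ p\oplus q,\ q\;\to\;q,p .$$
A swap takes $O(1)$ operations. Its clauses only define new variables as functions of existing ones.

*Step 5: The construction.* For each variable of $\varphi$, insert a word with one signal for each of its literal occurrences. This takes $O(m)$ operations in total.

With two pages, sort the signals by clause number using insertion sort. This takes $O(m^2)$ operations, including head shifts. Delete the second entry of every signal and close the clauses of $\varphi$.

With three pages, delete the second entries at once and move everything to stack 1. Then apply radix sort to the clause numbers. Each of the $O(\log m)$ passes distributes the entries between stacks 2 and 3 according to one bit and moves both stacks back, which preserves the order within each class. Finally, close the clauses of $\varphi$.

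In both cases the recorded formula is satisfiable if and only if $\varphi$ is. □

We use the following standard consequence of the ETH: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

### 4.3. Lower Bounds

In both reductions, $\delta=1$, all depths are integers, and each slot imposes a single window as in Lemma 1. We choose $\ell$ to exceed twice the largest depth. Distances between slots and the depot are then realized in the tree formed by the aisles and the front cross aisle. Hence we may assume that every route traverses a subtree of this tree twice.

For convenience, several slots may share a position. To separate them, multiply all lengths by $\lambda=3N^2T$ and move the $i$th slot $i$ units deeper, lengthening the aisles if necessary. A shortest route of length $c$ through a set of slots then has length between $\lambda c$ and $\lambda c+2N^2$. Replacing an integer bound $K$ on the total or cycle time by $\lambda K+2N^2T$ preserves the answer.

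We first drop the time limit.

**Theorem 2.** *$\mathrm{SRRP}_a$ is strongly $\mathcal{NP}$-hard for every $a\ge3$. Under the ETH, it cannot be solved in time $2^{o(\sqrt T)}\sigma^{O(1)}$ for $a=3$, or in time $2^{o(T/\log T)}\sigma^{O(1)}$ for any fixed $a\ge4$. This holds even if $N=O(T)$, all capacities are one, and each slot is picked at most twice.*

*Proof.* Take a $k$-page formula with $n$ variables, where $k\in\{2,3\}$. We use $k+1$ aisles and $T=4n$ cycles. Any further aisles remain empty.

The *trunk* is the path that runs from the depot along the front cross aisle and then one unit into aisle $k+1$. Its length is $k+1$. *Branch $j$* is the part of aisle $j+1$ outside the trunk, and depths in it are measured from the trunk. Variable $v$ owns the cycles $4v-3,\dots,4v$. Its literals have the cycles $\tau(v)=4v-2$ and $\tau(\bar v)=4v-1$.

There are three kinds of slots.

1. For each variable $v$, three slots at the end of the trunk have windows $\{4v-3\}$, $[4v-2,4v-1]$ and $\{4v\}$.
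2. For each literal $p$ on page $j$, with variable $v$, an *anchor* lies at depth $h_j(v)$ in branch $j$. Its window is $[4v-3,\tau(p)]$ if $p$ is a first literal, $[4v-3,4v]$ if it is a middle literal, and $[\tau(p),4v]$ if it is a last literal. This is well defined by (P2).
3. For consecutive literals $p,q$ of a clause $C$ on page $j$, a *link* lies at depth $\operatorname{sp}(C)$ in branch $j$. Its window is $[\tau(p),\tau(q)]$.

The $3n$ trunk windows are disjoint. By (P1), so are the anchor windows within each branch. Every plan therefore costs at least
$$K=6n(k+1)+2\sum_{j=1}^k\sum_{v=1}^n h_j(v).$$
We show that a plan of cost $K$ exists if and only if the formula is satisfiable.

Suppose that a plan costs $K$. Then the trunk is used in exactly one cycle of each trunk window. Declare a literal $p$ true if the trunk is used in cycle $\tau(p)$. No branch is entered in the cycle of a false literal, because reaching a branch requires part of the trunk. Moreover, each branch is entered exactly once in each of its anchor windows, exactly to the depth of that anchor, and at no other time.

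By (1), the link between $p$ and $q$ can only be served by the anchor visit of $p$ or of $q$. Assume that all literals of some clause are false. The visit of its first literal then comes before all of its link windows, and the visit of its last literal comes after them. The visit of a middle literal misses the only cycle common to the two link windows, so it serves at most one link. Some link is thus unserved, a contradiction.

Conversely, take a satisfying assignment. Traverse the trunk in all cycles $4v-3$ and $4v$, and in the cycles of the true literals. Visit the anchor of a literal $p$ with variable $v$ as follows:

- if $p$ is true, in cycle $\tau(p)$;
- if $p$ is a false first literal, in cycle $4v-3$;
- if $p$ is a false last literal, in cycle $4v$;
- if $p$ is a false middle literal, in cycle $4v$ when the first literal of its clause is true, and in cycle $4v-3$ otherwise.

The cost is $K$, and each anchor is at least as deep as its adjacent links. A true literal serves all of its adjacent links. This settles the clauses with two literals and those with a true middle literal. In any other clause, a true outer literal serves one link and the middle literal serves the other.

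All numbers are polynomial in $n$, and $N=O(n)$. By Lemma 3, we have $T=O(m^2)$ for $k=2$ and $T=O(m\log m)$ for $k=3$. Either of the excluded running times would therefore decide $\varphi$ in time $2^{o(m)}$. □

Next, we show that a time limit saves one aisle.

**Theorem 3.** *Deciding the feasibility of $\mathrm{SRRP}_a^L$ is strongly $\mathcal{NP}$-hard for every $a\ge2$. Under the ETH, it cannot be done in time $2^{o(\sqrt T)}\sigma^{O(1)}$ for $a=2$, or in time $2^{o(T/\log T)}\sigma^{O(1)}$ for any fixed $a\ge3$. The restrictions on the slots in Theorem 2 can again be imposed.*

*Proof.* Take a $k$-page formula with $n$ variables, where $k\in\{2,3\}$. We use $k$ aisles, $T=n$ cycles, and $L=2(k-1)+18n$. Define
$$c(v)=\frac{4n-2\sum_{j}h_j(v)}{k-1},\qquad b_j(v)=c(v)+2h_j(v).$$
At most two of the values $h_j(v)$ are nonzero, and each is less than $n$. Hence $c(v)$ is an integer in $[2,4n]$.

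For every $v$ and $j$, place a slot with window $\{v\}$ at depth $b_j(v)$ in aisle $j$. For every clause $C$ on page $j$, place a *clause slot* at depth $5n+2\operatorname{sp}(C)$ in aisle $j$. Its window runs from the first variable of $C$ to the last.

Every route must reach aisle $k$. The possible depths $x_1,\dots,x_k$ in cycle $v$ are therefore those with $x_j\ge b_j(v)$ for all $j$ and $\sum_jx_j\le9n$. The largest possible depth in aisle $j$ is
$$9n-\sum_{i\ne j}b_i(v)=5n+2h_j(v). \tag{2}$$
This value is at least $b_j(v)$, so it can be attained.

Consider a feasible plan. If cycle $v$ serves the window of clause $C$, then (1) and (2) show that $v$ occurs in $C$. Make its literal in $C$ true. Reaching clause slots in two aisles would require a total depth above $10n$, so all clauses served in one cycle lie on one page. By (P1), the assignment is consistent, and it satisfies every clause.

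Conversely, take a satisfying assignment. If the true literal of $v$ occurs on page $j$, go to depth (2) in aisle $j$ during cycle $v$. In every other aisle $i$, go to depth $b_i(v)$. This serves all windows. The claims now follow from Lemma 3 as in Theorem 2. □

The first corollary concerns the second step of the heuristic of Çelik et al. (2022), which optimizes the plan subject to a fixed visiting order.

**Corollary 1.** *Theorems 2 and 3 remain true if every route must follow a given a priori order, even when this order induces a shortest route on every subset of the slots.*

*Proof.* In the instances above, order the slots aisle by aisle, from front to back. This is a depth-first order of the tree, so it induces a shortest route on every subset. □

The second corollary concerns networks other than warehouses.

**Corollary 2.** *Offline multi-level aggregation with deadlines is strongly $\mathcal{NP}$-hard on a tree consisting of a path from the root that forks into two paths. On a line with an interior depot, it is strongly $\mathcal{NP}$-hard to decide whether requests with windows of cycles can be served by one tour of length at most $L$ per cycle.*

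*Proof.* For $k=2$, the instances of Theorem 2 use only such a tree, and a route costs twice the weight of its subtree. Allowing non-integer service times does not help, since they can be rounded down. For $k=2$, the instances of Theorem 3 use only such a line. □

## 5. An Exact Algorithm Based on Planar Separators

A *pattern* is a set of slots consisting of a prefix and a suffix of each aisle. For fixed $a$, there are polynomially many patterns. The cost of a pattern is the length of a shortest route covering it, which is computable in polynomial time (Ratliff & Rosenthal, 1983). Enumerating one pattern per cycle solves both problems in time $\sigma^{O(T)}$, which is the upper bound for the third regime.

For $\mathrm{SRRP}_3$ and $\mathrm{SRRP}_2^L$, we reduce the exponent to $O(\sqrt T)$. We write the problem as an integer program with sparse columns, and we show that the columns of some optimal solution form a planar graph.

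### 5.1. A Formulation with Trips and Boxes

Number the slots of aisle $j$ from front to back as $1,\dots,N_j$. We may assume $N_j\ge1$ by adding a slot without demand. The formulation has two kinds of *pieces*.

- A *trip* $(t,S)$ consists of a cycle $t$ and a pattern $S$, and has the cost of $S$. Under a time limit, this cost must be at most $L$. There are also two *fixed trips* $(0,M)$ and $(T+1,M)$ of cost zero.
- A *box* $(s,e,J)$ has $0\le s<e\le T+1$ and cost zero. Here $J$ is a nonempty run of consecutive slots in one aisle, none of which has a window contained in $(s,e)$.

We seek a cheapest multiset of pieces that contains each fixed trip once and satisfies the following equations.

- **(E1)** For each slot $i$ and each $t\le T$, the number of boxes that contain $i$ and start at $t$ equals the number of trips at $t$ that contain $i$.
- **(E2)** The same holds for each $t\ge1$ and the boxes that end at $t$.
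- **(E3)** Under a time limit, the numbers of trips at $t$ and at $t+1$ are equal for $0\le t\le T$.

Any solution yields a feasible plan of the same cost, obtained by concatenating the trips of each cycle. Indeed, (E1) and (E2) give each slot a chain of boxes from $0$ to $T+1$, with a visit at every junction, so no window is missed. Under a time limit, (E3) ensures that each cycle has exactly one trip.

To make the columns sparse, we take differences within each aisle, separately for (E1) and (E2) and for each $t$. For $0\le i\le N_j$, subtract the equation of slot $i$ from that of slot $i+1$, reading the equations of slots $0$ and $N_j+1$ as $0=0$. The new system is equivalent to the old one, and we call its rows *ports*.

A box now occurs in four ports, one for each end of $J$ at each of its two times. A trip occurs only in the ports at the ends of its prefixes and suffixes, and in two equations (E3) if these are present. After moving the fixed trips to the right-hand side, we obtain
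$$\min\{c^\top x: Ax=b,\ x\ge0\text{ integer}\}. \tag{3}$$
This program has polynomial size. The entries of $A$ lie in $\{0,\pm1\}$, and $b$ and each column of $A$ have at most 24 nonzero entries.

The *incidence graph* of a solution joins each of its pieces to the rows in which that piece occurs. Rows that meet no piece are omitted.

### 5.2. Planarity of an Optimal Solution

**Lemma 4.** *For every feasible instance of $\mathrm{SRRP}_3$ or $\mathrm{SRRP}_2^L$, the optimal value is attained by a solution of (3) with $O(T)$ pieces and a planar incidence graph.*

*Proof.* Take an optimal plan whose routes are as in Lemma 2, and turn each route into a trip. In $\mathrm{SRRP}_3$, split off the excursion from the depot into aisle 1 as a separate trip, unless the route is a loop route that passes through aisle 1 completely. This does not increase the cost, and the trips of one cycle cover disjoint sets of slots. The fixed trips and the remaining parts of the loop routes are called *loop trips*. Denote them by $\beta_0,\dots,\beta_q$ in chronological order.

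For each $s<e$, take a box for every maximal run of slots for which $s$ and $e$ are successive visit times, counting $0$ and $T+1$ as visits. This gives a solution of (3).

To count the boxes, scan an aisle from front to back. Its first slot has at most $T+1$ pairs of successive visit times. Each cycle leaves the set of visit times at most once and enters it at most once, and each such event creates at most two new pairs. Hence there are at most $5T+1$ boxes per aisle.

*Drawing one aisle.* Draw aisle $j$ as the strip $[0,T+1]\times[0,N_j]$, with slot $i$ at heights $[i-1,i]$. Draw the prefix and suffix covered by a trip as thin vertical bars at its time. Draw each box as a rectangle between the bars. These regions have disjoint interiors. Each port is a point on the side of a bar, on the right for (E1) and on the left for (E2). It lies on the boundary of every piece that occurs in it.

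*Joining two aisles.* Take both strips in $\mathrm{SRRP}_2^L$, or the strips of aisles 2 and 3 in $\mathrm{SRRP}_3$. Join their front edges by a narrow band and their back edges by another, which forms a cylinder. Extend every trip on the cylinder across the front band at its time, and extend every loop trip across the back band as well.

Each trip now occupies a connected region. A trip from a front route covers only prefixes, and a loop trip has a complete bar in at least one of the two strips. Place a vertex inside each region and join it to its ports within that region. The equations (E3) can be placed in the front band between consecutive trips. The path $P=\beta_0\beta_1\cdots\beta_q$ can be added in the back band. A graph drawn on a cylinder without crossings is planar, which completes the proof for $\mathrm{SRRP}_2^L$.

*Adding the remaining aisle.* For $\mathrm{SRRP}_3$, let $G''$ be the graph on the cylinder, including $P$. Let $G'$ be the graph of strip 1, also including $P$. In aisle 1, every loop trip covers a suffix, possibly empty or complete, and every other trip covers a prefix. The same drawing, with $P$ in a band along the back edge, shows that $G'$ is planar. The two graphs intersect exactly in $P$.

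Each $\beta_i$ covers all of aisle 1 or all of aisles 2 and 3. In the first case, no box of $G'$ extends across its time, so $\beta_i$ separates the earlier part of $G'$ from the later part. In the second case, the same is true of $G''$. Cut each graph at these vertices. This gives planar parts, each containing a subpath of $P$.

A part of $G'$ and a part of $G''$ share at most one edge. Otherwise their common subpath would have an inner vertex at which neither graph was cut. List all parts in the order of the first vertices of their subpaths. Each part after the first then meets the union of the earlier parts in a single vertex or in a single edge with its ends. Gluing planar graphs along a vertex or an edge preserves planarity. Hence $G'\cup G''$ is planar, and it contains the incidence graph. □

### 5.3. The Dynamic Program

**Theorem 4.** *$\mathrm{SRRP}_3$ and $\mathrm{SRRP}_2^L$ can be solved exactly in time $\sigma^{O(\sqrt T)}$.*

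*Proof.* A planar graph on $\nu$ vertices has treewidth $O(\sqrt\nu)$, by the separator theorem of Lipton & Tarjan (1979). We can therefore fix $\mu=O(T)$ and $w=O(\sqrt T)$ such that the solution of Lemma 4 has at most $\mu$ columns and an incidence graph of treewidth at most $w$.

Let $V$ be the set of integer vectors, indexed by the rows of (3), with at most $24(w+2)$ nonzero entries, each of absolute value at most $\mu$. Then $|V|=\sigma^{O(\sqrt T)}$. For $y\in V$, let $F_1(y)$ be the least cost of a column equal to $y$, or $\infty$ if there is none. For $2\le r\le\mu$, put
$$F_r(y)=\min\{F_{r'}(y')+F_{r-r'}(y-y') : 1\le r'<r,\ \ y'\in V,\ \ y-y'\in V\}.$$
The algorithm returns $\min_{r\le\mu}F_r(b)$ and runs in the stated time. Every finite value $F_r(y)$ is the cost of $r$ columns with sum $y$. A finite answer thus corresponds to a feasible plan, which is recovered by backtracking.

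It remains to show that the recursion accounts for the solution of Lemma 4. Take a rooted binary tree decomposition of its incidence graph of width at most $w$. By duplicating bags, assign each column of the solution to its own leaf, whose bag contains it. For a node $u$, let $y_u$ be the sum of the columns assigned to leaves in the subtree of $u$.

Consider a row in which $y_u$ is nonzero and $b$ is zero. It is adjacent to a column assigned inside the subtree and to a column assigned outside it. The path formed by these two columns and the row must meet the bag of $u$. Thus the row either belongs to that bag or is adjacent to a column in it. There are at most $24(w+1)$ such rows, and at most 24 further rows in which $b$ is nonzero. Hence $y_u\in V$.

By induction from the leaves, if $r\ge1$ columns are assigned to the subtree of $u$, then $F_r(y_u)$ is at most their total cost. At the root we have $y_u=b$, so the answer is optimal. □

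## 6. Conclusions and Further Research Directions

We have classified the SRRP by its number of aisles, assuming a corner depot, zero handling times and no limits on load or reserve stock. The timing of replenishments alone makes the problem strongly $\mathcal{NP}$-hard with three aisles. Under the ETH, a fourth aisle raises the best possible exponent from about $\sqrt T$ to about $T$. With a cycle time limit, both changes occur one aisle earlier. These are worst-case results, and they are consistent with the good performance that Çelik et al. (2022) report on random instances.

Three questions remain open. The first is to close the logarithmic gaps in Table 1. The second is to locate the thresholds for a depot in the middle of the front cross aisle, since the construction of Theorem 2 needs two aisles on the same side of the depot. The third is whether a fixed number of aisles remains hard when every item has a constant demand rate, as our reductions rely on demands that vary over time.
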